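# Dimension-dependent convergence rates for the dynamical system of a nonexpansive operator in $\ell^p_d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-map of a closed convex subset of $\ell^p_d$, and let $x$ solve $\dot x=Tx-x$, starting within unit distance of a fixed point. For $p=1$, $d\ge2$ and $t\ge1$, we prove that the largest possible residual $\|Tx(t)-x(t)\|$ equals $\min\{t^{-1/2},d/t\}$ up to absolute constants. For $1<p<\infty$, $p\ne2$, we prove a bound of order $1/t$ whose constant, for fixed $p$, is polynomial in $d$. When $p$ is an even integer, we require $T$ to be defined on the whole space, and we show that the bound fails on general convex sets. For the other $p$, the degree of the polynomial must be at least $p$. The upper bounds also hold for the Krasnosel'skiĭ–Mann iteration with a constant relaxation parameter in $(0,1)$. No smoothness or error bound is assumed.

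## 1. Introduction and preliminaries

For a nonexpansive operator $T$ and a measurable function $\lambda:[0,+\infty)\to[0,1]$, consider the system
$$\dot x(t)=\lambda(t)\big(T(x(t))-x(t)\big),\qquad x(0)=x_0, \tag{1}$$
and put $\Lambda(t)=\int_0^t\lambda(s)\,ds$. Boţ and Csetnek [3] studied (1) in Hilbert spaces, assuming that $T$ has a fixed point. They proved weak convergence when $\Lambda(t)\to+\infty$, and the rate $o(1/\sqrt t)$ for the residual when $\lambda$ stays away from $0$ and $1$. A discrete counterpart of (1) is the Krasnosel'skiĭ–Mann iteration
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n,\qquad \alpha\in(0,1). \tag{2}$$

The exponent $1/2$ is available in every norm. If $T$ maps a bounded convex set $C$ into itself, then
$$\|Tx_n-x_n\|\le\frac{\operatorname{diam}C}{\sqrt{\pi\alpha(1-\alpha)n}}; \tag{3}$$
see Baillon and Bruck [2] and Cominetti, Soto and Vaisman [10], and see [7] for continuous time. The constant $1/\sqrt\pi$ is optimal over all normed spaces [5]. Faster rates are known under regularity assumptions on $T$ [11, 14], and for modified methods such as the Halpern and fast Krasnosel'skiĭ–Mann iterations [6, 4].

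Finite-dimensional non-Euclidean norms impose additional rigidity. Bounded orbits of nonexpansive maps on $\ell^1_d$ approach periodic orbits, by a theorem of Akcoglu and Krengel [1]. Lemmens and van Gaans [15] proved the same for a class of spaces containing $\ell^p_d$, $1<p<\infty$, $p\ne2$. Limit sets of nonexpansive flows are studied in [13]. These results do not give rates. For linear Markov dynamics, Dmitriev and Dynkin [12] showed that the eigenvalues of a generator on $d$ states keep an angle of at least $\pi/d$ from the imaginary axis. This suggests the rate $d/t$ in $\ell^1_d$.

We prove this rate for every nonexpansive self-map, with a fixed point, of every closed convex subset of $\ell^1_d$ (Theorem 6):
$$\|T(x(t))-x(t)\|_1\le K\,\frac{d}{\Lambda(t)}\,\operatorname{dist}(x_0,\operatorname{Fix}T).$$
Here $K$ is absolute and the linear dependence on $d$ is optimal (Theorem 12). For $1<p<\infty$, $p\ne2$, we obtain the same estimate with a power of $d$, provided that $T$ is defined on the whole space when $p$ is even (Theorem 11). We do not determine the optimal power for $p>1$. We know of no earlier bound of order $1/t$ for general nonexpansive maps in these spaces with a constant polynomial in $d$.

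Section 2 reduces the problem to showing that an orbit cannot remain bent for a long time. Sections 3 and 4 establish this for $p=1$ and for $p>1$, by different arguments. Section 5 contains the lower bounds.

Throughout, $\ell^p_d=(\mathbb R^d,\|\cdot\|_p)$, and $C$ is a nonempty closed convex subset of it. Superscripts $i$ denote coordinates. The notation $a\lesssim b$ means $a\le Kb$, where $K$ depends only on $p$.

## 2. From straight orbits to convergence rates

Let $T:C\to C$ be nonexpansive. The equation
$$w(t)=e^{-t}x_0+\int_0^te^{s-t}T(w(s))\,ds$$
has a unique $C$-valued solution, by the contraction principle on bounded intervals. By Gronwall's inequality, the maps $S(t):x_0\mapsto w(t)$ form a nonexpansive semigroup. In particular, $\|\dot w\|=\|Tw-w\|$ is nonincreasing. By the time rescaling of [3, Section 4], the solution of (1) is $x=w\circ\Lambda$.

For an orbit $x_n=V^nx_0$ of a nonexpansive map $V:C\to C$, write
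$$\phi_n(h)=\|x_{n+h}-x_n\|.$$
This quantity is nonincreasing in $n$, and $\phi_n(h)\le h\phi_n(1)$.

**Lemma 1.** *Along the iteration (2), for all $n\ge0$ and $j,h\ge1$,*
$$(2-\alpha)\phi_{n+1}(j)\le(1-\alpha)\big(\phi_n(j+1)+\phi_{n+1}(j-1)\big)+\alpha\phi_n(j), \tag{4}$$
$$\sum_{n\ge0}\big(h\phi_n(1)-\phi_n(h)\big)\le\frac{h^3-h}{3(1-\alpha)}\,\phi_0(1). \tag{5}$$

**Proof.** Put $z=x_{n+j}-x_n$ and $z'=x_{n+j+1}-x_{n+1}$. Then
$$(2-\alpha)z'=(1-\alpha)(z+z')+\alpha(Tx_{n+j}-Tx_n),$$
and $z+z'=(x_{n+j+1}-x_n)+(x_{n+j}-x_{n+1})$. This gives (4), and hence
$$2\phi_n(j)-\phi_n(j+1)-\phi_n(j-1)\le\frac2{1-\alpha}\big(\phi_n(j)-\phi_{n+1}(j)\big).$$
Multiply by $h-j$ and sum over $1\le j<h$. The left side becomes $h\phi_n(1)-\phi_n(h)$. Now sum over $n$, using $\phi_0(j)\le j\phi_0(1)$ and $\sum_j j(h-j)=(h^3-h)/6$. ∎

The next lemma is a standard nonlinear form of Chernoff's $\sqrt n$ estimate [9].

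**Lemma 2.** *If $V:C\to C$ is nonexpansive and $U=\frac12(\mathrm{Id}+V)$, then*
$$\|U^{2n}x-V^nx\|\le\sqrt{n/2}\,\|Vx-x\|.$$

**Proof.** Put $e_m(j)=\|U^mx-V^jx\|$. We claim that
$$e_m(j)\le\|Vx-x\|\sqrt{(j-m/2)^2+m/4}.$$
For $m=0$ or $j=0$, this follows from the triangle inequality. The general case follows by induction from $e_{m+1}(j)\le\frac12e_m(j)+\frac12e_m(j-1)$ and the concavity of the square root. ∎

**Definition.** Let $M\ge1$ and $0<\gamma\le1$. The set $C$ has *property $\mathcal S(M,\gamma)$* if every orbit of every nonexpansive map $V:C\to C$ satisfies
$$2\phi_{k^2}(k)-\phi_0(2k)\le k\,(M/k)^\gamma\,\phi_0(1)\qquad\text{for all integers }k\ge1.$$

The left side measures a bend at the scale of $k$ steps that survives for $k^2$ steps.

**Proposition 3.** *Suppose that $C$ has property $\mathcal S(M,\gamma)$. Let $T:C\to C$ be nonexpansive, $x^*\in\operatorname{Fix}T$ and $x_0\in C$. With a constant $K_\gamma$ depending only on $\gamma$:*

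*(i) the iteration (2) satisfies $\displaystyle\|Tx_n-x_n\|\le\frac{K_\gamma M\|x_0-x^*\|}{\alpha(1-\alpha)n}$ for $n\ge1$;*

*(ii) the solution of (1) satisfies $\displaystyle\|T(x(t))-x(t)\|\le\frac{K_\gamma M\|x_0-x^*\|}{\Lambda(t)}$ whenever $\Lambda(t)>0$.*

**Proof.** (i) Put $U=(1-\alpha)\mathrm{Id}+\alpha T$, $a_n=\phi_n(1)$ and $D=2\|x_0-x^*\|$. All the numbers $\phi_n(h)$ are at most $D$. Let $Q$ be the smallest power of two such that
$$\frac{3(M/Q)^\gamma}{1-2^{-\gamma}}\le\frac14.$$
The ratio $Q/M$ is bounded in terms of $\gamma$.

If $k$ divides $h$, apply the definition to $V=U^{h/k}$ with initial point $x_n$. This gives
$$\frac{\phi_{n+hk}(h)}h\le\frac{\phi_n(2h)}{2h}+\frac{a_0}2(M/k)^\gamma.$$
Let $H\ge Q$ be a power of two. Use this inequality successively for $h_j=2^{-j}H$, $j\ge1$, down to $h_j=Q$, with $k_j=\min\{h_j,2^{\lfloor j/2\rfloor}Q\}$. Since $\sum h_jk_j\le3QH$ and $\sum(M/k_j)^\gamma\le1/4$, we obtain
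$$\frac{\phi_{3QH}(Q)}Q\le\frac DH+\frac{a_0}8. \tag{6}$$

Fix $m\ge1$ and put $s=(1-\alpha)m$. Keeping only the terms $m\le n<2m$ in (5) yields, for every $h\ge1$,
$$a_{2m}\le\frac{\phi_m(h)}h+\frac{h^2-1}{3s}\,a_0. \tag{7}$$
If $s\ge3Q^2$, take $h=Q$ and use (6) with the largest power of two $H\le m/(3Q)$. If $s<3Q^2$, take $h=\max\{1,\lfloor\sqrt{s/3}\rfloor\}$, so that $h\ge s/(6Q)$. In both cases $a_{2m}\le6QD/s+a_0/4$.

Restarting at $x_{2m}$ gives
$$4m\,a_{4m}\le\frac{24QD}{1-\alpha}+\frac12\,(2m\,a_{2m}).$$
Induction over powers of two, together with the monotonicity of $(a_n)$, now shows that
$$a_n\le\frac{96QD}{(1-\alpha)n}\qquad(n\ge1). \tag{8}$$
As $a_n=\alpha\|Tx_n-x_n\|$, this proves (i).

(ii) Fix $t>0$ and let $V=S(t/n)$, which fixes $x^*$. We have $\|Vx_0-x_0\|\le\|\dot w(0)\|t/n$. Lemma 2, and (8) applied to $\frac12(\mathrm{Id}+V)$, give
$$\|w(t+mt/n)-w(t)\|\le192QD\,\frac mn+\sqrt{2(n+m)}\,\|\dot w(0)\|\frac tn.$$
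Let $n\to\infty$ with $m/n\to s/t$, divide by $s$, and let $s\downarrow0$. It follows that $\|\dot w(t)\|\le192QD/t$. Finally, use $x=w\circ\Lambda$. ∎

**Remark 4.** If $\Lambda(t)\to+\infty$, then (ii) shows that every cluster point of the trajectory is a fixed point. Distances to fixed points are nonincreasing, so the trajectory converges. Restarting $w$ at time $\Lambda(t)/2$ then gives the rate $o(1/\Lambda(t))$ for each individual trajectory.

## 3. The rate $d/t$ in $\ell^1_d$

We use the classical representation of the $\ell^1$ distance as the measure of the coordinate hyperplanes separating two points.

**Proposition 5.** *Every closed convex set $C\subseteq\ell^1_d$ has property $\mathcal S(Kd,1/6)$, where $K$ is absolute.*

**Proof.** After scaling, we may assume $\phi_0(1)=1$. Suppose that
$$2\phi_{k^2}(k)-\phi_0(2k)=ck,\qquad 0<c\le2.$$
We must show that $c^6k\lesssim d$. We may assume $c^2k\ge800$ and $k\ge32d$, since otherwise this is immediate.

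*Step 1: passage to an averaged orbit.* Put
$$y_n=\big(\tfrac12(\mathrm{Id}+V)\big)^nx_0,\qquad \chi_n(j)=\|y_{n+j}-y_n\|,\qquad h=2k.$$
Then $\chi_0(1)=1/2$. Choose a multiple $N$ of $2h$ with $c^2k^2/200\le N\le c^2k^2/100$. By Lemma 2, $\|y_{2n}-x_n\|\le ck/14$ for $n\le N$. Since $N/2\le k^2$,
$$2\chi_N(h)-\chi_0(2h)\ge ck-\tfrac5{14}ck\ge\tfrac14ch.$$
Thus the open interval
$$I=\Big(\frac{\chi_0(2h)-\chi_N(h)}h,\ \frac{\chi_N(h)}h\Big)$$
has length at least $c/4$.

*Step 2: a family of Lyapunov functions.* For $s\in I$, define
$$L_n(s)=\max_{0\le j\le2h}\big(\chi_n(j)-sj\big),\qquad \kappa_n(s)=L_n(s)-L_{n+1}(s)\ge0.$$
Since $\chi_0(j)\le h$ for $j\le2h$,
$$\sum_{n<N}\kappa_n(s)\le h. \tag{9}$$
For $n\le N$, the definition of $I$ shows that the value at $j=h$ exceeds the values at $j=0$ and $j=2h$. Hence every maximizer lies strictly between $0$ and $2h$.

Put $A_n(m)=\|y_m-y_n\|-\|y_m-y_{n+1}\|$. Let $n<N$, and let $j$ be a maximizer for $L_{n+1}(s)$. Then
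$$\chi_n(j+1)-s(j+1)=L_{n+1}(s)+A_n(n+1+j)-s.$$
The left side is at most $L_n(s)$. It is at least $2L_{n+1}(s)-L_n(s)$, because (4) with $\alpha=1/2$ reads
$$3\chi_{n+1}(j)\le\chi_n(j+1)+\chi_{n+1}(j-1)+\chi_n(j).$$
Consequently,
$$\operatorname{dist}\big(s,\{A_n(m):n<m\le n+2h\}\big)\le\kappa_n(s). \tag{10}$$
By (9) and (10), the values of $A_n$ are typically dense in much of $I$. We now limit how dense they can be.

*Step 3: walls.* A *wall* is a pair $(i,r)\in\{1,\dots,d\}\times\mathbb R$. Each copy of $\mathbb R$ carries Lebesgue measure, and we discard the countably many walls of the form $(i,y_n^i)$. Put $\sigma_n(i,r)=\operatorname{sgn}(y_n^i-r)$. Step $n$ *crosses* the walls in $J_n=\{\sigma_n\ne\sigma_{n+1}\}$. From $\|y_m-y_n\|=\frac12\int(1-\sigma_m\sigma_n)$ we get
$$|A_n(m+1)-A_n(m)|=\frac12\Big|\int(\sigma_{m+1}-\sigma_m)(\sigma_{n+1}-\sigma_n)\Big|\le2|J_n\cap J_m|. \tag{11}$$

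Divide the steps into consecutive blocks $B_0,B_1,\dots$ of size $2h$. For $0\le b<N/(2h)$, let $W_b=B_b\cup B_{b+1}$, and let $\nu_b(\omega)$ be the number of steps in $W_b$ that cross the wall $\omega$. Put $R=\sqrt{h/d}\ge8$. Call a wall *light* for $b$ if $\nu_b\le R$ there.

For $n\in B_b$, let $l_n$ be the number of steps $m\in W_b\setminus\{n\}$ such that $J_n\cap J_m$ contains a light wall. Put
$$g_n=\sum_{m\in W_b}\big|J_n\cap J_m\cap\{\nu_b>R\}\big|.$$
By (11), the set of values in (10) is covered by at most $l_n+1$ intervals of total length at most $2g_n$. Hence, for $\eta>0$,
$$|\{s\in I:\kappa_n(s)\le\eta\}|\le2\eta(l_n+1)+2g_n.$$
Take $\eta=2h/N$. By (9), each $s\in I$ satisfies $\kappa_n(s)\le\eta$ for at least $N/2$ indices $n<N$. Summing over $n$ gives
$$\frac{Nc}8\le\frac{4h}N\sum_{n<N}(l_n+1)+2\sum_{n<N}g_n. \tag{12}$$

*Step 4: light walls.* Fix $b$ and a coordinate $i$. The endpoints of the steps in $W_b$ cut the $i$th axis into cells, on each of which $\nu_b$ is constant. Each step covers a run of consecutive cells. Assign to a step the leftmost light cell that it covers, if there is one.

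If two steps share a light cell, then the rightmost of their two assigned cells is covered by both. An assigned cell is covered by at most $R$ steps. Therefore at most $4hR$ unordered pairs of steps share a light wall in coordinate $i$. Summing over $i$ and $b$ yields
$$\sum_{n<N}l_n\le4RdN. \tag{13}$$

*Step 5: the remaining walls.* For a group $G=\{n,\dots,n+j-1\}$ of consecutive steps, let $\nu_G$ count the crossings by steps in $G$. A wall separates $y_n$ from $y_{n+j}$ exactly when $\nu_G$ is odd. Thus
$$\int(\nu_G-1)_+\le\sum_{m\in G}\chi_m(1)-\chi_n(j)\le j\chi_n(1)-\chi_n(j).$$
By (5), the right sides sum to at most $j^3/3$ over $n\ge0$. Some residue class modulo $j$ therefore contributes at most $j^2/3$. An incomplete initial group contributes at most its length in $\ell^1_d$, which is at most $j/2$. So the steps can be partitioned into consecutive groups of size $j$, the first possibly shorter, with
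$$\sum_G\int(\nu_G-1)_+\le j^2.$$

Let $8\le\mu\le4h$ and take $j=\lceil16h/\mu\rceil$. Then $j\le2h$ and $j\le20h/\mu$. Each $W_b$ meets at most $4h/j+2\le\mu/2$ groups. On the set $\{\nu_b\ge\mu\}$, it follows that
$$\sum_{G\cap W_b\ne\emptyset}(\nu_G-1)_+\ge\nu_b/2.$$
Each group meets at most three of the sets $W_b$. Hence
$$\sum_b\int_{\{\nu_b\ge\mu\}}\nu_b\le6j^2\lesssim h^2/\mu^2.$$
For $\mu>4h$, the left side vanishes. Summing over $\mu=R,2R,4R,\dots$, we obtain
$$\sum_{n<N}g_n\le\sum_b\int_{\{\nu_b>R\}}\nu_b^2\lesssim h^2/R. \tag{14}$$

Insert (13) and (14) into (12), and use $N\ge c^2h^2/800$. The result is
$$c^3\lesssim\frac{Rd}h+\frac1R=2\sqrt{d/h},$$
as required. ∎

Propositions 3 and 5 give the first main result.

**Theorem 6.** *Let $C\subseteq\ell^1_d$ be closed and convex, let $T:C\to C$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$, and let $x_0\in C$. Whenever $\Lambda(t)>0$ and $n\ge1$, the solutions of (1) and (2) satisfy*
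$$\|T(x(t))-x(t)\|_1\le\frac{Kd\,\operatorname{dist}(x_0,\operatorname{Fix}T)}{\Lambda(t)},\qquad \|Tx_n-x_n\|_1\le\frac{Kd\,\operatorname{dist}(x_0,\operatorname{Fix}T)}{\alpha(1-\alpha)n},$$
*where $K$ is an absolute constant.*

**Remark 7.** The proof of Proposition 3(ii) applies to any $C^1$ trajectory of a nonexpansive semigroup on $C$ with an equilibrium $x^*$. For example, let $f$ be a $C^1$ vector field whose flow leaves $C$ invariant, and suppose that its Jacobian has nonnegative off-diagonal entries and nonpositive column sums. Such compartmental flows are nonexpansive in $\ell^1_d$. If $f(x^*)=0$ with $x^*\in C$, then
$$\|f(x(t))\|_1\le Kd\,\|x_0-x^*\|_1/t,$$
with a constant independent of $f$.

## 4. Polynomial dependence on the dimension in $\ell^p_d$

Let $1<p<\infty$ and $q=\max\{2,p\}$. We use the following form of uniform convexity [17]: for $\mu\in[1/3,2/3]$,
$$\|y-z\|^q\lesssim\mu\|y\|^q+(1-\mu)\|z\|^q-\|\mu y+(1-\mu)z\|^q. \tag{15}$$
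It gives a quantitative version of Bruck's observation [8] that a nonexpansive map is almost affine on a segment whose length it almost preserves.

**Lemma 8.** *Let $W:C\to C$ be nonexpansive, let $a,b\in C$ satisfy $\|a-b\|\le2$ and $\|a-b\|-\|Wa-Wb\|\le\varepsilon$, and let $\mu\in[1/3,2/3]$. Then*
$$\|W(\mu a+(1-\mu)b)-\mu Wa-(1-\mu)Wb\|\lesssim\varepsilon^{1/q}.$$

**Proof.** Put $m=\mu a+(1-\mu)b$. Apply (15) to $y=(Wm-Wb)/\mu$ and $z=(Wa-Wm)/(1-\mu)$. Both vectors have norm at most $\|a-b\|$, and $\mu y+(1-\mu)z=Wa-Wb$. ∎

The next lemma is a quantitative form of the equimeasurability principle of Plotkin and Rudin [16]. It recovers the ratios $a^i/b^i$ from the norms of $a-\theta b$.

**Lemma 9.** *Let $r>1$ not be an even integer, $\theta_0\in[1,3/2]$ and $0<\tau\le1$. For $a,b$ in the unit ball of $\ell^r_d$, put*
$$G(\theta)=\|a-\theta b\|_r^r,\qquad \Pi=\sum_{i:\,b^i\ne0}\frac{|b^i|^r\,\tau^2}{\tau^2+(a^i/b^i-\theta_0)^2}.$$
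*If $G',\Pi'$ correspond to a second such pair, then, with $K_r$ depending only on $r$,*
$$|\Pi-\Pi'|\le K_r\Big(\tau^{-1-r}\int_{1/2}^2|G-G'|\,d\theta+\tau\Big).$$

**Proof.** For real $y$, with principal powers,
$$\int_{\mathbb R}|s-y|^r(\tau-\mathrm is)^{-2-r}\,ds=-\frac{2\sin(\pi r/2)}{(r+1)(\tau-\mathrm iy)}.$$
Indeed, put $z=\tau-\mathrm iy$ and $s=y\pm t$. On the two half-lines $t>0$, the integrand has the antiderivatives $t^{r+1}(z\mp\mathrm it)^{-r-1}/((r+1)z)$. Also, $(\tau-\mathrm is)^{-2-r}$ has integral zero, so coordinates with $b^i=0$ contribute nothing. Therefore
$$-\frac{2\sin(\pi r/2)}{r+1}\,\Pi=\tau\operatorname{Re}\int_{\mathbb R}G(\theta_0+s)(\tau-\mathrm is)^{-2-r}\,ds.$$
The sine is nonzero. Subtract the same identity for $G'$. For $|s|\le1/2$, bound the kernel by $\tau^{-2-r}$. For $|s|>1/2$, bound it by $|s|^{-2-r}$ and use $G(\theta_0+s),G'(\theta_0+s)\le(6|s|)^r$. ∎

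**Proposition 10.** *Let $1<p<\infty$, $p\ne2$, and let $C\subseteq\ell^p_d$ be closed and convex. If $p$ is an even integer, assume $C=\ell^p_d$. Then $C$ has property $\mathcal S(K_pd^{A/p},1/A)$, where $A=8p(p+2)^2$ and $K_p$ depends only on $p$.*

**Proof.** Scale so that $\phi_0(1)=1/k$, and suppose that $c=2\phi_{k^2}(k)-\phi_0(2k)>0$. Put $\beta=c/(2d^{1/p})$. Since $c\le2$, we have $\beta\le1$ and $d\le\beta^{-p}$. It suffices to prove $k\lesssim\beta^{-A}$.

The chords $w_n=x_{n+k}-x_n$ satisfy $\|w_n\|\le1$ and $\|w_{n+1}-w_n\|\le2/k$. Moreover,
$$\|w_{n+k}-w_n\|\ge2\|w_n\|-\|w_n+w_{n+k}\|\ge c\qquad(n\le k^2). \tag{16}$$

Let $u=p-1$ if $p$ is an even integer, and $u=1$ otherwise. Put $r=p/u$ and $v_n^i=(w_n^i)^u$. Then $u$ is an odd integer, $r>1$ is not an even integer, and $\|v_n\|_r\le1$. Define
$$\delta=\lfloor\beta k/20\rfloor,\qquad \ell=\lceil K_1k\beta^{-2}\rceil,\qquad \tau=\varepsilon_0\beta^{7p/2},\qquad B=\lceil\tau^{-2-r}\rceil.$$
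The large constant $K_1$ and the small constant $\varepsilon_0\le1/2$ will depend only on $p$. The implicit constants in Steps 1–3 do not depend on them.

Assume for a contradiction that $k>K_2\beta^{-A}$. We have $r,u\le p$ and $2q+1\le2(p+2)$. So, for $K_2$ large in terms of $p,K_1,\varepsilon_0$,
$$\beta k\ge20,\qquad \lceil B^{2q}\rceil B\ell\le k^2,\qquad 6u(4/\beta)^u\le\tau k. \tag{17}$$
Finally, put $G_n(\theta)=\|v_{n+\delta}-\theta v_n\|_r^r$.

*Step 1: $G_n$ is almost monotone in $n$.* Let $P_n$ be the sum of the six distances between
$$z_1=x_n,\quad z_2=x_{n+k},\quad z_3=x_{n+\delta},\quad z_4=x_{n+k+\delta}.$$
Each distance is nonincreasing in $n$ and at most $2$. Suppose that $n<n'$ and $P_n-P_{n'}\le\varepsilon\le1$, where $\varepsilon>0$. We claim that
$$\pm\big(G_{n'}(\theta)-G_n(\theta)\big)\lesssim\varepsilon^{1/(2q)}\qquad(1/2\le\theta\le2), \tag{18}$$
with the sign $-$ if $p$ is even and $+$ otherwise. Put $W=V^{n'-n}$ and $\zeta=\varepsilon^{1/q}$.

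If $p$ is not even, write
$$\frac{w_{n+\delta}-\theta w_n}{1+\theta}=\frac{z_4+\theta z_1}{1+\theta}-\frac{z_3+\theta z_2}{1+\theta}.$$
Lemma 8 and the nonexpansiveness of $W$ give (18).

If $p$ is even, put $a=(z_1+z_3)/2$, $m=(z_2+z_3)/2$, $b=(z_2+z_4)/2$, and
$$\Psi(z)=\frac{2^{p-1}}p\big(\theta\|z-a\|^p+\|z-b\|^p\big).$$
Then $\nabla\Psi(m)=\theta v_n-v_{n+\delta}$. Use primes for the corresponding objects at time $n'$. By Lemma 8, $W$ maps $a,m,b$ to within $O(\zeta)$ of $a',m',b'$. Also $\Psi'(m')\ge\Psi(m)-O(\zeta)$.

Choose $z$ with $\|z-m\|=\sqrt\zeta$ and $\langle\nabla\Psi(m),z-m\rangle=-\sqrt\zeta\,\|\nabla\Psi(m)\|_r$. The point $Wz$ is defined because $C=\ell^p_d$. By Hölder's inequality, the second derivative of $\Psi$ on the unit ball about $m$ is bounded independently of $d$. Using also the convexity of $\Psi'$, we obtain
$$\begin{aligned}\Psi'(m')-\sqrt\zeta\,\|\nabla\Psi'(m')\|_r-O(\zeta)&\le\Psi'(Wz)\le\Psi(z)+O(\zeta)\\&\le\Psi(m)-\sqrt\zeta\,\|\nabla\Psi(m)\|_r+O(\zeta).\end{aligned}$$
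Thus $\|\nabla\Psi(m)\|_r\le\|\nabla\Psi'(m')\|_r+O(\sqrt\zeta)$, which gives (18).

*Step 2: $G_n$ is almost constant on a long interval.* By (17), the range $[0,k^2]$ contains $\lceil B^{2q}\rceil$ consecutive intervals of length $B\ell$. On one of them, $P_n$ drops by at most $12B^{-2q}\le1$. There, (18) holds with right side $1/B$ for all $n<n'$.

Divide that interval into $B$ intervals of length $\ell$. The quantity $\Gamma_n=\pm\int_{1/2}^2G_n$, with the sign from (18), is bounded. So on one of these intervals, say $\mathcal I$, its initial value exceeds its final value by at most $O(1/B)$. By (18), $\Gamma_n-\Gamma_{n'}\lesssim1/B$ for all $n<n'$ in $\mathcal I$. Applying $|F|=2F_+-F$ to the left side of (18), we conclude that
$$\int_{1/2}^2|G_n-G_{n'}|\,d\theta\lesssim1/B\qquad(n,n'\in\mathcal I). \tag{19}$$

*Step 3: a coordinate ratio must move.* By (16), in the middle of $\mathcal I$ there are indices $m_0$ and $m_1=m_0+k$ between which some coordinate $g_n=w_n^i$ changes by at least $2\beta$.

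From now on we use only (19) and the bounds on $w_n$ and $w_{n+1}-w_n$. Up to constants and a shift by $\delta$, these are preserved when the order of the indices is reversed, because reversal replaces $G(\theta)$ by $\theta^rG(1/\theta)$. After a possible reversal and a change of sign, we may therefore assume
$$g_{m_1}\ge\beta,\qquad g_{m_1}-g_{m_0}\ge2\beta.$$

Over at most $\delta$ steps, $g$ changes by at most $\beta/10$. Move backwards from $m_1$ in jumps of $\delta$ until $g$ has dropped by at least $\beta/2$. This takes at most $k/\delta\le40/\beta$ jumps, and all the values visited lie in $[2\beta/5,1]$. Hence there is $n_0\in[m_0,m_1]$ such that
$$g_{n_0}\ge2\beta/5,\qquad g_{n_0+\delta}\ge(1+2\rho)g_{n_0},\qquad\text{where }\rho=\beta^2/160.$$

There are at most $d$ ratios $v^j_{n_0+\delta}/v^j_{n_0}$. Choose $\theta_0\in[1+\rho,1+2\rho]$ at distance at least $\rho/(2d)$ from all of them. Let $\Pi_n$ be the quantity of Lemma 9 for the pair $(v_{n+\delta},v_n)$. Then
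$$\Pi_{n_0}\le(2d\tau/\rho)^2\lesssim\tau^2\beta^{-6p}. \tag{20}$$

Put $f_n=g_n^u$, so that $|f_{n+1}-f_n|\le2u/k$ and $f_{n_0+\delta}\ge\theta_0f_{n_0}$. Let $n_1>n_0$ be the first index with $f_{n_1+\delta}<\theta_0f_{n_1}$. For $n_0\le n\le n_1$, induction gives
$$1\ge f_n\ge(\beta/4)^u(1+\rho)^{\lfloor(n-n_0)/\delta\rfloor}.$$
Therefore $n_1$ exists, and $n_1-n_0\lesssim\delta\rho^{-1}\log(4/\beta)\lesssim k\beta^{-2}$. We choose $K_1$ so large that all these indices, together with their shifts by $\delta$, lie in $\mathcal I$.

By the minimality of $n_1$, we have $|f_{n_1+\delta}-\theta_0f_{n_1}|\le6u/k$. By (17), the ratio $f_{n_1+\delta}/f_{n_1}$ is then within $\tau$ of $\theta_0$. Thus $\Pi_{n_1}\ge\frac12(\beta/4)^p$. Lemma 9, (19) and (20) now give
$$\beta^p\lesssim\tau^2\beta^{-6p}+\tau^{-1-r}/B+\tau\le3\varepsilon_0\beta^p.$$
This is false for sufficiently small $\varepsilon_0$. ∎

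Propositions 3 and 10 give the second main result.

**Theorem 11.** *Let $1<p<\infty$, $p\ne2$, and let $C\subseteq\ell^p_d$ be closed and convex, with $C=\ell^p_d$ if $p$ is an even integer. Let $T:C\to C$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$, and let $x_0\in C$. Then both estimates of Theorem 6 hold in the norm $\|\cdot\|_p$, with $Kd$ replaced by $K_p\,d^{\,8(p+2)^2}$, where $K_p$ depends only on $p$.*

## 5. Optimality of the rates

Take $\lambda\equiv1$. Let $\mathcal R_{p,d}(t)$ be the supremum of $\|T(x(t))-x(t)\|_p$ over all closed convex sets $C\subseteq\ell^p_d$, all nonexpansive maps $T:C\to C$ and all $x_0\in C$ within unit distance of a fixed point.

**Theorem 12.** *Let $d\ge2$.*

*(i) There are absolute constants $K,K'>0$ such that, for all $t\ge1$,*
$$K'\min\{t^{-1/2},d/t\}\le\mathcal R_{1,d}(t)\le K\min\{t^{-1/2},d/t\}.$$
*The lower bound holds for every $1\le p<\infty$, already for linear maps on the whole space.*

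*(ii) If $1<p<\infty$, then $\liminf_{t\to\infty}t\,\mathcal R_{p,d}(t)\gtrsim d^{\,p}$.*

*(iii) If $p$ is an even integer and $d>p/2$, then $\mathcal R_{p,d}(t)\gtrsim t^{-1/2}$ for $t\ge1$.*

**Proof.** For $2\le k\le d$, put $\omega=e^{\mathrm i\pi/k}$ and $E(z)=(\operatorname{Re}(z\omega^j))_{j=1}^k$ for $z\in\mathbb C$. The mean of $\cos^2(\theta+\pi j/k)$ over $j$ is $1/2$. Hence
$$\tfrac12k^{1/p}|z|\le\|E(z)\|_p\le k^{1/p}|z|.$$
If a nonexpansive map satisfies $TE(z)=E(\mu z)$ for all $z$, it follows that
$$\mathcal R_{p,d}(t)\ge\tfrac12|\mu-1|\,e^{t\operatorname{Re}(\mu-1)}. \tag{21}$$

(i) Intersect $C$ with the unit ball about a nearest fixed point, and let $n\to\infty$ in (3) with $\alpha=t/n$. The convergence of Euler's method gives $\mathcal R_{1,d}(t)\le2/\sqrt{\pi t}$. Together with Theorem 6, this is the upper bound.

For the lower bound, let $P$ act on the first $k$ coordinates by $(x^1,\dots,x^k)\mapsto(x^2,\dots,x^k,-x^1)$ and fix the others. It is an isometry, and $PE(z)=E(\omega z)$. Apply (21) to $T=(1-\varepsilon)\mathrm{Id}+\varepsilon P$. As $2/k\le|\omega-1|\le\pi/k$, we get
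$$\mathcal R_{p,d}(t)\ge\frac\varepsilon k\,e^{-5\varepsilon t/k^2}.$$
Choose $k=\min\{d,\lfloor\sqrt t\rfloor+1\}$ and $\varepsilon=\min\{1,k^2/t\}$.

(ii) Take $k=d$, $C=E(\mathbb C)$ and
$$F(\theta)=\frac1d\|E(e^{\mathrm i\theta})\|_p^p=\frac1d\sum_{j=1}^d|\cos(\theta+\pi j/d)|^p\ge2^{-p}.$$
The coefficient of $e^{2\mathrm im\theta}$ in the Fourier series of $|\cos\theta|^p$ is
$$\frac{\Gamma(p+1)}{2^p\,\Gamma(1+p/2+m)\,\Gamma(1+p/2-m)}=O(|m|^{-1-p}).$$
Only multiples $m$ of $d$ survive in $F$. Thus $|(\log F^{1/p})'|\le\kappa$, where $\kappa=K_pd^{-p}$. For every $s\ge0$, the map $E(z)\mapsto E(e^{(\mathrm i-\kappa)s}z)$ is therefore nonexpansive on $C$. Taking $s=1/(\kappa t)$ in (21) gives
$$\liminf_{t\to\infty}t\,\mathcal R_{p,d}(t)\ge\frac1{2e\kappa}.$$

(iii) Now $\cos^p\theta$ contains only the frequencies $|m|\le p/2<d$, so $F$ is constant. Every rotation of $C$ is an isometry. Apply (21) with $\mu=e^{\mathrm i/\sqrt t}$. ∎

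**Remark 13.** Part (iii) shows that Theorem 11 cannot include $p=2$, nor arbitrary convex sets when $p$ is even. For $p>1$ not an even integer, the optimal exponent of $d$ on convex sets lies between $p$ and $8(p+2)^2$. Its exact value is not determined here.
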